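# Local Approximation of Polynomial Regression Without Global Design Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function θ of one real variable is estimated by ordinary least squares on the polynomials of degree less than $m$. We show that the fit is governed by a weighted trace $D_m$ of the hat matrix. The errors are independent and sub-Gaussian with constant variance, and θ is a bounded function of $\operatorname{arcsinh}x$ with Hölder smoothness $s$. For every design, a weighted mean squared error at the design points is $O(D_m^{-2s}+D_m/n)$. If the design approximates a positive Hölder density on one interval, and is arbitrary elsewhere, then inside that interval the estimate is asymptotically a sinc kernel smoother with Lebesgue function $O(\log D_m)$. For independent design points this holds when $\log n\le D_m\le n^p$, for any $p<1$. With suitable degrees we obtain, inside the interval, optimal $L_2$ rates for θ and its derivatives, supremum norm rates that are optimal up to a logarithm, and validity of the usual $t$ intervals. No moments of the design are required.

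*Key words and phrases.* Polynomial regression, equivalent kernel, Lebesgue function, rates of convergence, model selection, orthogonal polynomials.

## 1. Introduction

Consider the model

$$y_i=\theta(x_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

with real design points $x_i$ and independent sub-Gaussian errors of mean 0 and variance $\sigma^2$. Let $\hat\theta_m$ be the least squares fit from the space $\Lambda_m$ of polynomials of degree less than $m$. Cox (1988) found rates of convergence for $\hat\theta_m$ and its derivatives when the design tends to a beta distribution. He doubted that his supremum norm bounds were accurate, and in his Remark 3.2(b) he called for a theory covering general designs. We give such a theory for estimation at interior points.

Cox compared the least squares projection with the projection defined by the limiting design. Newey (1997), Cohen, Davenport and Leviatan (2013), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015) refined this approach, but they all need the sample Gram matrix to be close to its population version. For a uniform random design their conditions are at best $m^2\log m=O(n)$. For a Gaussian design the two matrices are far apart once $m\ge10\log n$ (see Section 3; Tang and Zhou (2014) report the instability numerically). With heavier tails, polynomials need not be dense in the population space, a fact used by Bun and Steinke (2014) to exhibit limits of polynomial methods in learning. For a Cauchy design there is no population Gram matrix.

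The bias at a point is a further difficulty. Huang (2003) controlled it for regression splines by using their local bases. Polynomials have no such basis, and it is not evident that remote observations cannot spoil the fit.

We dispense with the limiting projection. Let $h_{ii}$ be the leverages of the regression on $\Lambda_m$, and put

$$D_m:=\sum_{i=1}^n\frac{h_{ii}}{1+x_i^2}.\tag{1.2}$$

This *effective dimension* is computed from the design alone. A change of origin or unit alters it by a bounded factor.

The results have the following form. Suppose that θ is bounded and has $s$ bounded derivatives on the scale $\operatorname{arcsinh}x$, which is linear near 0 and logarithmic in the tails. Then, for every design, the root mean square bias at the design points is $O(D_m^{-s})$.

Suppose also that the design approximates a positive Hölder density on an interval $I$, and that $D_m$ lies between $\log n$ and a power of $n$ set by the quality of that approximation. Then, inside $I$, the estimate behaves like a truncated Fourier series with about $D_m$ terms. Its variance is of order $D_m/n$, its bias is $O(D_m^{-s}\log D_m)$ and its equivalent kernel is the sinc kernel. None of the constants depends on the design points outside $I$.

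In the following examples $J$ is a compact interval in the interior of $I$, and $k$ is an integer with $0\le k<s$. Their claims are verified in Section 3.

**EXAMPLE 1.** Let the $x_i$ be independent draws from any distribution that has a positive Hölder density on $I$, and let the errors and θ be as above, conditionally on the design. Gaussian, gamma, lognormal and Cauchy designs qualify, as do designs with gaps, atoms or singular parts outside $I$. Let $m$ be the first index with $D_m\ge d_n$.

If $d_n=n^{1/(2s+1)}$, then

$$\int_J\bigl(\hat\theta_m^{(k)}-\theta^{(k)}\bigr)^2dx=O_P\bigl(n^{-2(s-k)/(2s+1)}\bigr).\tag{1.3}$$

This is the optimal rate of Stone (1982). When $\sigma^2$ is known, a weighted $C_p$ criterion attains it without knowledge of $s$.

If $d_n=(n\log n)^{1/(2s+1)}$, then

$$\sup_J|\hat\theta_m-\theta|=O_P\bigl(n^{-s/(2s+1)}(\log n)^{(s+1)/(2s+1)}\bigr),\tag{1.4}$$

which is within a factor $(\log n)^{1/(2s+1)}$ of the optimal rate.

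If $d_n=n^a$ with $1/(2s+1)<a<1$, the textbook $t$ interval for $\theta(x)$ has asymptotically correct coverage at each $x\in J$. In all three cases the estimate is the ordinary fit to all the data, without trimming or truncation.

**EXAMPLE 2.** As in Cox (1988), let the design lie in $[0,1]$, with distribution function uniformly within $O(n^{-p_0})$ of the beta$(a,b)$ distribution function. Let $\theta\in C^s[0,1]$ and $p<p_0$. For every compact interval $J\subset(0,1)$, uniformly in $2\log n\le m\le n^p$,

$$E\sup_J\bigl|\hat\theta_m^{(k)}-\theta^{(k)}\bigr|=O\Bigl(m^{k-s}\log m+m^k(m\log n/n)^{1/2}\Bigr).\tag{1.5}$$

Cox's bounds include the endpoints, which ours do not. They lose a power of $m$ in supremum norm, and they require $m=o(n^{2p_0/(4h+1)})$, where $h=\max\{a,b,1/2\}$.

The main analytic step is Lemma A.1. It implies that the orthonormal polynomials of *any* measure with finite moments are bounded, uniformly in the degree, inside any interval on which the measure has a positive Hölder density. The classical bounds known to us impose conditions on the whole support [Freud (1971), Szegő (1975)]. The lemma is stable enough to be applied to empirical measures.

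For a fixed measure, the sinc limit was proved by Lubinsky (2009) under a global regularity condition, and by Eichinger, Lukić and Simanek (2021) for determinate measures under a local condition. Such limits describe the kernel near the diagonal. The bias depends on the kernel at all distances, and for this we need Lemma A.1.

## 2. Statement of main results

Let $P_n$ be the empirical distribution of the design and $N$ the number of distinct design points. Put $w(x):=(1+x^2)^{-1}$ and

$$\|g\|_n^2:=\int|g|^2\,dP_n,\qquad\|g\|_w^2:=\int|g|^2w\,dP_n,$$

with inner products $(\cdot,\cdot)_n$ and $(\cdot,\cdot)_w$. Let $\varphi_1,\dots,\varphi_N$ be the orthonormal polynomials of $P_n$, where $\varphi_\nu$ has degree $\nu-1$. For $1\le m\le N$ define

$$K_m(x,t):=\sum_{\nu=1}^m\varphi_\nu(x)\varphi_\nu(t),\qquad\Pi_mg(x):=\int K_m(x,t)g(t)\,P_n(dt).$$

Then $\hat\theta_m(x)=n^{-1}\sum_iK_m(x,x_i)y_i$ has mean $\Pi_m\theta(x)$ and variance $\sigma^2K_m(x,x)/n$. Also $D_m=\sum_{\nu\le m}\|\varphi_\nu\|_w^2$, so $D_m$ increases from $D_0=0$ in steps of at most 1.

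Write $s=r+\gamma$, with $r\ge0$ an integer and $0<\gamma\le1$. Let $|\theta|_s$ be the least $L$ such that $g(u):=\theta(\sinh u)$ satisfies, on all of $\mathbb R$,

$$|g^{(j)}|\le L\quad(0\le j\le r),\qquad|g^{(r)}(u)-g^{(r)}(u')|\le L|u-u'|^\gamma.$$

For integer $s$, this norm is finite if $\theta^{(j)}(x)=O((1+|x|)^{-j})$ for $0\le j\le s$. On bounded sets the condition is ordinary Hölder smoothness.

**ASSUMPTION 1.** The errors are independent, with mean 0 and variance $\sigma^2>0$, and $E\exp\{\varepsilon_i^2/(\kappa\sigma)^2\}\le2$ for a constant κ.

**THEOREM 2.1.** *For each $s>0$ there is a constant $C_s$ such that, for every design and every $1\le m\le N$,*

$$\|\theta-\Pi_m\theta\|_n\le C_s|\theta|_sD_m^{-s}.\tag{2.1}$$

*Consequently, under Assumption 1,*

$$E\|\hat\theta_m-\theta\|_w^2\le C_s^2|\theta|_s^2D_m^{-2s}+\sigma^2D_m/n.\tag{2.2}$$

The local results need a condition on the design in one interval.

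**ASSUMPTION 2.** There are a compact interval $I$, a positive function $f$ on $I$ that is Hölder continuous of some order $\alpha>0$, and numbers $0<p<1$ and $\beta>0$, with the following property. With $\delta:=n^{-p-\beta}$, every interval $Q\subset I$ of length δ satisfies

$$\Bigl|P_n(Q)-\int_Qf\,dx\Bigr|\le n^{-\beta}\delta.$$

Call $m$ *admissible* if $\log n\le D_m\le n^p$. The number $D_N$ is the sum of $w$ over the distinct design points, so it is at least of order $1/\delta$. Hence, for large $n$, admissible indices satisfy $m<N$, and each number in $[\log n,n^p]$ is within 1 of $D_m$ for an admissible $m$.

For compact intervals, $J\Subset J'$ means that $J$ lies in the interior of $J'$. Constants $C$, and the meaning of "large $n$," may depend on the intervals named and on $f,p,\beta,s,\kappa$. They do not otherwise depend on the design or on $m$. We write $D:=D_m$, $K:=K_m$ and $\operatorname{sinc}u:=(\sin u)/u$.

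**THEOREM 2.2.** *Let Assumption 2 hold and let $J\Subset J'\Subset I$. For large $n$, all admissible $m$ and all $x\in J$,*

$$C^{-1}D\le K(x,x)\le CD,\tag{2.3}$$

$$|K(x,t)|\le C\min\{D,|x-t|^{-1}\},\qquad t\in J',\tag{2.4}$$

$$\int_{\mathbb R\setminus J'}K(x,t)^2\,P_n(dt)\le C,\tag{2.5}$$

$$\int_{\mathbb R}|K(x,t)|\,P_n(dt)\le C\log D.\tag{2.6}$$

*Moreover, as $n\to\infty$, uniformly over such designs and admissible $m$,*

$$\sup_{x,t\in J}\left|\frac{K(x,t)}{K(x,x)}-\operatorname{sinc}\bigl(\pi f(x)K(x,x)(t-x)\bigr)\right|\to0.\tag{2.7}$$

**THEOREM 2.3.** *Let Assumptions 1 and 2 hold, let $J\Subset I$ and $|\theta|_s\le L$, and let $0\le k<s$ be an integer. For large $n$ and all admissible $m$,*

$$E\int_J\bigl(\hat\theta_m^{(k)}-\theta^{(k)}\bigr)^2dx\le CD^{2k}\bigl(L^2D^{-2s}+\sigma^2D/n\bigr),\tag{2.8}$$

$$\sup_J\bigl|E\hat\theta_m^{(k)}-\theta^{(k)}\bigr|\le CLD^{k-s}\log D,\tag{2.9}$$

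$$E\sup_J\bigl|\hat\theta_m^{(k)}-E\hat\theta_m^{(k)}\bigr|\le C\sigma D^k(D\log n/n)^{1/2}.\tag{2.10}$$

*Let $\hat\sigma^2$ be the residual sum of squares divided by $n-m$. If $L$ and σ are fixed, $m$ is admissible and $n(\log D)^2/D^{2s+1}\to0$, then for each $x\in J$,*

$$\frac{\hat\theta_m(x)-\theta(x)}{\hat\sigma\,(K(x,x)/n)^{1/2}}\to N(0,1)\quad\text{in distribution.}\tag{2.11}$$

The last theorem concerns the choice of degree when $\sigma^2$ is known. The weight enters only the criterion, and the fits remain unweighted.

**THEOREM 2.4.** *Let Assumption 1 hold and $|\theta|_s\le L$. Let $\hat m$ minimize*

$$\Gamma_m:=n^{-1}\sum_{i=1}^nw(x_i)\bigl(y_i-\hat\theta_m(x_i)\bigr)^2+2\sigma^2D_m/n$$

*over $1\le m\le N$. For every design,*

$$E\|\hat\theta_{\hat m}-\theta\|_w^2\le C(s,L,\sigma,\kappa)\,n^{-2s/(2s+1)}.\tag{2.12}$$

*If Assumption 2 holds with $p>1/(2s+1)$, then $\hat\theta_{\hat m}$ satisfies (1.3) for every $J\Subset I$ and every integer $0\le k<s$.*

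## 3. Applications to examples

In each case the task is to check Assumption 2 and admissibility.

**PROOF OF EXAMPLE 1.** Choose $p<1$ with $d_n=o(n^p)$, and $\beta<(1-p)/3$. Place a grid of mesh about $n^{-2}$ on $I$. By Bernstein's inequality, a grid interval $Q$ of length at most $2\delta$ has $|P_n(Q)-\int_Qf|>n^{-\beta}\delta/2$ with probability at most $2\exp(-n^{1-p-3\beta}/C)$. There are $O(n^4)$ such intervals. Any interval of length δ lies between two of them whose probabilities differ by $O(n^{-2})=o(n^{-\beta}\delta)$.

Thus Assumption 2 holds with probability tending to 1. On that event, $d_n\le D_m\le d_n+1$ and $m$ is admissible. Now apply Theorems 2.3 and 2.4 conditionally on the design. □

**REMARK 3.1.** (a) These degrees cannot be reached by comparing Gram matrices. For a standard Gaussian design and $g(x)=x^j$, we have $\|g\|_n^2\le(3\log n)^j$ with probability tending to 1, while $Eg(x_1)^2\ge j!\ge(j/e)^j$. The ratio tends to 0 if $j\ge9\log n$.

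(b) Smoothness outside $I$ is not needed for uniform consistency on $J$ in Example 1. Suppose only that θ is Hölder continuous on $I$ and $E\theta(x_1)^2<\infty$. Fix $J\Subset J'\Subset I$. There are compactly supported Hölder functions $\theta_0$, equal to θ on $J'$, for which $E(\theta-\theta_0)^2(x_1)$ is arbitrarily small. By (2.5), $\sup_J|\Pi_m(\theta-\theta_0)|\le C\|\theta-\theta_0\|_n$. Applying (2.9) and (2.10) to $\theta_0$ shows that $\sup_J|\hat\theta_m-\theta|\to0$ in probability.

**PROOF OF EXAMPLE 2.** Take $I$ with $J\Subset I\subset(0,1)$. The beta density is positive and smooth on $I$, so Assumption 2 holds for large $n$ if $p+2\beta<p_0$. Since $1/2\le w\le1$ on $[0,1]$, we have $m/2\le D_m\le m$. Extend θ to a compactly supported function with $|\theta|_s<\infty$, and add (2.9) and (2.10). □

## 4. Proof of main theorems

We first relate $D_m$ to the zeros of orthogonal polynomials. The interpolation bound in the next lemma is due to Erdős and Turán (1937). Simon (2009) compares the same two traces for polynomial test functions.

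**LEMMA 4.1.** *Let $1\le j\le N$, and let $q$ be a real polynomial of degree exactly $j$ that is orthogonal to $\Lambda_{j-1}$ in $L_2(P_n)$. Its zeros $\xi_\nu$ are real and simple, and*

$$\Bigl|\sum_\nu w(\xi_\nu)-D_j\Bigr|\le2.$$

*The interpolant $\mathcal LF\in\Lambda_j$ of a function $F$ at these zeros satisfies $\|\mathcal LF\|_n\le\max_\nu|F(\xi_\nu)|$.*

**PROOF.** Take $q$ monic. For $g\in\Lambda_j$, let $a(g)$ be the coefficient of $x^{j-1}$ and put $Tg:=xg-a(g)q$. For real $g$ and $h$,

$$(Tg,h)_n=(xg,h)_n-a(g)a(h)(q,x^{j-1})_n,$$

so $T$ is self-adjoint. Since $T$ is multiplication by $x$ modulo $q$, its minimal and characteristic polynomials both equal $q$. Hence the zeros are real and simple. Also $\mathcal LF=F(T)1$, which gives the last assertion.

Let $R$ be multiplication by $(x-\mathrm i)^{-1}$. On the complexification of $\Lambda_j$, the contractions $\Pi_jR$ and $(T-\mathrm i)^{-1}$ agree on $(x-\mathrm i)\Lambda_{j-1}$. Their difference has rank at most 1, so their traces differ by at most 2. The imaginary parts of these traces are $D_j$ and $\sum w(\xi_\nu)$. □

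Put $\mathcal B:=\{u+\mathrm iv:|v|\le(1+|u|)/2\}$. The next proof uses Hermite's contour formula for the interpolation error, as do Chen, Greenbaum, Musco and Musco (2022) for the Lanczos method. Harnack's inequality then removes all dependence on the design except through $D_m$.

**LEMMA 4.2.** *There are absolute constants $C$ and $c_0\in(0,1]$ such that, for every design and every $F$ analytic near $\mathcal B$,*

$$\|F-\Pi_mF\|_n\le Ce^{-c_0D_m}\sup_{\mathcal B}|F|.$$

**PROOF.** We may assume that $F$ is bounded on $\mathcal B$, that $m<N$ and that $D_m$ exceeds a large absolute constant. Apply Lemma 4.1 to $q:=\varphi_{m+1}/\|\varphi_{m+1}\|_w$, and put $D^*:=\sum w(\xi_\nu)\ge D_m-2$.

For $z=u+\mathrm iv$ with $v>0$, let $r_z(t):=(z-t)^{-1}$. Then

$$r_z-\mathcal Lr_z=qr_z/q(z).\tag{4.1}$$

The left side has norm at most $2/v$. Since $|z-t|\le(1+|z|)|t-\mathrm i|$, we also have $\|qr_z\|_n\ge(1+|z|)^{-1}$. Therefore $|q(z)|\ge1/10$ on the convex region $\mathcal C:=\{v>(1+|u|)/4\}$. So $U:=\log(10|q|)$ is nonnegative and harmonic on $\mathcal C$. For $v\ge1$, concavity of the logarithm gives

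$$U(\mathrm iv)\ge U(\mathrm iv)-U(\mathrm i)=\tfrac12\sum_\nu\log\bigl(1-w(\xi_\nu)+w(\xi_\nu)v^2\bigr)\ge D^*\log v.$$

Now let $z=u+\mathrm i\rho/2$ with $\rho=1+|u|$. The segment from $z$ to $2\mathrm i\rho$ has length at most $3\rho$, and it stays at distance at least $\rho/5$ from $\partial\mathcal C$. By Harnack's inequality, $U(z)\ge c_1D^*\log(2\rho)$ for an absolute constant $c_1>0$. Moreover $|t-\mathrm i|\le4|t-z|$ for real $t$, so $\|qr_z\|_n\le4$. By (4.1),

$$\|r_z-\mathcal Lr_z\|_n\le40(2\rho)^{-c_1D^*},\tag{4.2}$$

and the same holds at $\bar z$.

On the real line,

$$F-\mathcal LF=\frac1{2\pi\mathrm i}\int_{\partial\mathcal B}F(z)(r_z-\mathcal Lr_z)\,dz.$$

This follows from Cauchy's formula on truncations of $\mathcal B$, since the integrand is $O(|z|^{-m-1})$. When $c_1D^*\ge2$, (4.2) bounds the norm of the integral by $C2^{-c_1D^*}\sup_{\mathcal B}|F|$. Finally, $\Pi_mF$ is at least as close to $F$ as $\mathcal LF$ is. □

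**PROOF OF THEOREM 2.1.** Put $L=|\theta|_s$ and $g=\theta\circ\sinh$. The case $D\le1$ of (2.1) is trivial, so let $D>1$.

Fix an even kernel φ whose Fourier transform is smooth, is supported in $[-1,1]$ and equals 1 near 0. Let $g_b$ be the convolution of $g$ with $b\phi(b\,\cdot)$, where $b:=c_0D/\pi$. All moments of φ of positive order vanish, so Taylor's formula gives $|(g-g_b)^{(k)}|\le CLb^{k-s}$ for $k<s$. Also $g_b$ is entire of exponential type $b$ and is bounded by $CL$ on $\mathbb R$. Hence $|g_b(z)|\le CLe^{b|\operatorname{Im}z|}$.

The principal branch of arcsinh is analytic near $\mathcal B$, with imaginary part at most $\pi/2$ in modulus. Its derivatives are bounded on $\mathbb R$. Thus $\theta_D:=g_b\circ\operatorname{arcsinh}$ satisfies

$$\sup_{\mathbb R}|(\theta-\theta_D)^{(k)}|\le CLD^{k-s}\quad(0\le k<s),\qquad\sup_{\mathcal B}|\theta_D|\le CLe^{c_0D/2}.\tag{4.3}$$

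Lemma 4.2 applied to $\theta_D$ now gives (2.1). Since $E\|\Pi_m\varepsilon\|_w^2=\sigma^2D/n$, (2.2) follows. □

Until the end of the proof of Theorem 2.3, Assumption 2 holds, $m$ is admissible and $n$ is large. A *cell* is a half-open subinterval of $I$ of length δ. Each cell has $P_n$-mass between $\delta/C$ and $C\delta$. We also have $D\delta\le n^{-\beta}$ and $e^{-D}\le1/n$. For $J'\Subset I$, put

$$\mathcal R(J'):=\{u+\mathrm iv:u\in J',\ |v|\le1/2\}.$$

**LEMMA 4.3.** *If $q$ is a real linear combination of $\varphi_j$ and $\varphi_{j+1}$, $1\le j\le m$, then $|q|\le e^{CD}\|q\|_w$ on $\mathcal R(J')$. If $g\in\Lambda_m$, then $|g|\le e^{CD}\|g\|_n$ on $\mathcal R(J')$.*

**PROOF.** Let $\|q\|_w=1$. By Lemma 4.1, the zeros of $q$ are real and $\sum w(\xi_\nu)\le D+2$. In particular, at most $CD$ of them lie within distance 1 of $I$. The function

$$V(t):=\log\left|\frac{q(t+\mathrm i)}{q(t)}\right|=\tfrac12\sum_\nu\log\bigl(1+(t-\xi_\nu)^{-2}\bigr)$$

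satisfies $\int_IV\le C\sum w(\xi_\nu)\le CD$.

Each component of $I\setminus J'$ contains at least $1/(C\delta)$ disjoint cells. Discard those within distance δ of a zero. At most $CD=o(1/\delta)$ cells are lost. On a remaining cell, the distance to each zero varies by a factor of at most 2, so $V$ varies by a factor of at most 4. Hence $V\le CD$ throughout some cell. That cell contains a design point, at which $|q|\le Cn^{1/2}$.

Thus $U(t):=\log|q(t+\mathrm i)|$ is at most $CD$ at a point of $I$ on each side of $J'$. On $I$,

$$|U''(t)|\le\sum_\nu|t+\mathrm i-\xi_\nu|^{-2}\le CD,$$

so $U\le CD$ on $J'$. Because the zeros are real, $|q(t+\mathrm iv)|\le|q(t+\mathrm i)|$ for $|v|\le1$. This proves the first claim. The second follows by expanding $g$ in the $\varphi_\nu$ and using Cauchy–Schwarz, since $m\le n\le e^D$. □

The next lemma turns this growth bound into bounds on derivatives, with $D$ in place of the degree.

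**LEMMA 4.4.** *Let $J\Subset J'\Subset I$. Let $F$ be real on $\mathbb R$ and analytic near $\mathcal R(J')$, with $|F|\le Me^{C_0D}$ on $\mathcal R(J')$. For integers $0\le k\le D$,*

$$\sup_J|F^{(k)}|\le C^{k+1}D^k\bigl(\sup\nolimits_{J'}|F|+Me^{-D}\bigr),\tag{4.4}$$

$$\|F^{(k)}\|_{L_2(J)}+D^{-1/2}\sup_J|F^{(k)}|\le C^{k+1}D^k\bigl(\|F\|_w+Me^{-D}\bigr).\tag{4.5}$$

*Here $C$ may depend on $C_0$ but not on $k$.*

**PROOF.** Put $\ell:=\lceil D\rceil+1$ and take $J\Subset J_1\Subset J'$. We use an Ehrenpreis cutoff [Hörmander (1983), Section 1.4]. Convolving the indicator of an intermediate interval with $\ell+1$ uniform densities of width $1/(C\ell)$ gives a function $0\le\chi\le1$ that equals 1 on $J$, vanishes outside $J_1$ and has $|\chi^{(j)}|\le(C\ell)^j$ for $j\le\ell$.

Let $\Phi:=\chi F$, and let $\|\cdot\|$ denote the norm of either $L_2(\mathbb R)$ or $L_\infty(\mathbb R)$. Cauchy's estimates and Leibniz's rule give $\|\Phi^{(\ell)}\|\le(C_1\ell)^\ell Me^{C_0D}$. In both norms,

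$$\|\Phi^{(j)}\|\le2\|\Phi\|^{1-j/\ell}\|\Phi^{(\ell)}\|^{j/\ell},\qquad0\le j\le\ell.$$

For $L_\infty$ this is the inequality of Kolmogorov (1949). For $L_2$ it follows from Plancherel's theorem and Hölder's inequality. With $\lambda:=e^{C_0+1}C_1\ell\le CD$, we obtain

$$\|\Phi^{(j)}\|\le2\lambda^j\bigl(\|\Phi\|+Me^{-D}\bigr).\tag{4.6}$$

The $L_\infty$ case gives (4.4).

If $t$ and $x_i$ lie in the same cell $Q$, then $\Phi(t)^2\le2\Phi(x_i)^2+2\delta\int_Q\Phi'^2$. Average over the design points in $Q$, integrate over $t\in Q$, and sum over disjoint cells covering $J_1$. The result is

$$\|\Phi\|_2^2\le C\|F\|_w^2+2\delta^2\|\Phi'\|_2^2.$$

Since $\delta\lambda\to0$, (4.6) with $j=1$ gives $\|\Phi\|_2\le C(\|F\|_w+Me^{-D})$. Now (4.5) follows from (4.6) and $\|\Phi^{(k)}\|_\infty^2\le\|\Phi^{(k)}\|_2\|\Phi^{(k+1)}\|_2$. □

One consequence will be used twice. Suppose that $F$ is analytic near $\mathcal B$, is real and bounded by $M$ on $\mathbb R$, and is bounded by $Me^{c_0D/2}$ on $\mathcal B$. Lemmas 4.2 and 4.3 and (4.5) show that, for fixed $k$,

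$$\sup_J|(F-\Pi_mF)^{(k)}|\le CMe^{-c_0D/4}.\tag{4.7}$$

For the polynomials of the next lemma, (4.5) gives only $|q|\le CD^{1/2}$. Removing the factor $D^{1/2}$ is the central step.

**LEMMA 4.5.** *If $q$ is a real linear combination of $\varphi_m$ and $\varphi_{m+1}$ with $\|q\|_w=1$, then $\sup_J|q|\le C$ for each $J\Subset I$.*

**PROOF.** Take $J\Subset J_1\Subset J_2\Subset J'\Subset I$. Let $J^*\subset J_2$ be a union of consecutive cells whose interior contains $J_1$. Let μ be the measure equal to $f\,dx$ on $J^*$ and to $P_n$ elsewhere.

For a $C^1$ function ζ, replace ζ on each cell $Q$ by its Lebesgue average. This changes ζ by at most $\int_Q|\zeta'|$. Assumption 2 therefore gives

$$\left|\int\zeta\,d(\mu-P_n)\right|\le Cn^{-\beta}\int_{J^*}\bigl(|\zeta|+D^{-1}|\zeta'|\bigr)\,dt.\tag{4.8}$$

By Lemma 4.3 and (4.5), $\int q^2w\,d\mu\le C$. Clearly $\mu(\mathbb R)\le C$. So Lemma A.1 applies, and we must estimate the quantity Ω defined there.

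Put $M:=1+\sup_{J'}|q|$ and $q[x,t]:=(q(t)-q(x))/(t-x)$. By (4.4), $|q^{(j)}|\le CMD^j$ on $J_2$ for $j\le3$. Hence, for $x,t\in J_2$ and $j,k\in\{0,1\}$,

$$\bigl|\partial_x^j\partial_t^kq[x,t]\bigr|\le CMD^{j+k}\min\{D,|x-t|^{-1}\}.\tag{4.9}$$

To see this, write $q[x,t]$ as an average of $q'$ when $|x-t|\le1/D$, and differentiate the quotient otherwise.

As a polynomial in $t$, $q[x,t]$ has degree at most $m-1$, and its coefficient of $t^{m-1}$ does not depend on $x$. Since $q$ is orthogonal to $\Lambda_{m-1}$, the integral $\int q[x,t]q(t)\,P_n(dt)$ is a constant $c$. By (4.8) and (4.9), the function $e(x):=\int q[x,t]q(t)\,\mu(dt)$ satisfies

$$|e(x)-c|+D^{-1}|e'(x)|\le Cn^{-\beta}M^2\log D,\qquad x\in J_1.$$

Splitting the integral that defines Ω at $|t-x|=1/D$, we find

$$\Omega\le Cn^{-\beta}M^2(\log D)^2.\tag{4.10}$$

Lemma A.1(a) now yields, for large $n$,

$$\sup_Jq^2\le C+n^{-\beta/2}\sup_{J'}q^2.$$

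This holds for every pair $J\Subset J'\Subset I$. Apply it $\lceil2/\beta\rceil$ times along a fixed increasing chain of intervals. On the last interval use $q^2\le CD\le Cn$, which follows from (4.5). □

**PROOF OF THEOREM 2.2.** Recall that $K(x,x)=\sup\{g(x)^2:g\in\Lambda_m,\ \|g\|_n\le1\}$. The upper bound in (2.3) follows from Lemma 4.3 and (4.5). It holds on $J'$ as well.

For the lower bound, let

$$F(z):=\operatorname{sinc}\bigl(c_0\pi^{-1}D(\operatorname{arcsinh}z-\operatorname{arcsinh}x)\bigr).$$

Then $|F(t)|\le C\min\{1,(D|t-x|)^{-1}\}$ on $I$, and $|F|\le C/D$ on $\mathbb R\setminus I$. Summing over cells gives $\|\Pi_mF\|_n^2\le\|F\|_n^2\le C/D$. By (4.7), $\Pi_mF(x)\ge1/2$. This proves (2.3).

Let $q_1,q_2$ be a real basis of $\operatorname{span}\{\varphi_m,\varphi_{m+1}\}$ that is orthonormal for $(\cdot,\cdot)_w$. With the basis suitably ordered, the Christoffel–Darboux formula reads

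$$(x-t)K(x,t)=\tau\bigl(q_1(x)q_2(t)-q_2(x)q_1(t)\bigr),\qquad\tau>0.\tag{4.11}$$

With $R$ as in Lemma 4.1, the operator $\Pi_mR-R\Pi_m$ on $L_2(P_n)$ has norm at most 2. Its kernel is

$$\frac{(x-t)K(x,t)}{(x-\mathrm i)(t-\mathrm i)}.$$

It maps the unit vector $q_2/(x+\mathrm i)$ to τ times the unit vector $q_1/(x-\mathrm i)$. Thus $\tau\le2$, and Lemma 4.5 gives

$$|K(x,t)|\le C\,\frac{|q_1(t)|+|q_2(t)|}{|x-t|},\qquad x\in J,\ t\in\mathbb R.$$

For $t\in J'$ the numerator is bounded, and also $K(x,t)^2\le K(x,x)K(t,t)\le CD^2$. This proves (2.4). For $t\notin J'$ we have $|x-t|^{-2}\le Cw(t)$, which proves (2.5). To obtain (2.6), sum (2.4) over cells and apply Cauchy–Schwarz to (2.5).

It remains to prove (2.7). By (2.3) and (2.4), both terms in (2.7) are $O(1/A)$ when $|t-x|\ge A/D$. So it suffices to take an arbitrary sequence of designs, admissible indices and points $x\in J$, with $n\to\infty$, and to find a subsequence along which the difference at $t=x+\xi/D$ tends to 0 locally uniformly in ξ.

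Construct μ as in Lemma 4.5, starting from an interval slightly larger than $J$. Let $S_1,S_2$ be the Cauchy transforms of $q_1,q_2$ defined in the Appendix. Let $W(t)$ be the $2\times2$ matrix with rows $(\operatorname{Re}S_j(t),\operatorname{Im}S_j(t))$. Its second column is $\pi f(t)\mathbf q(t)$, where $\mathbf q:=(q_1,q_2)^{\mathsf T}$. For real unit vectors $\mathbf c$,

$$\mathbf c^{\mathsf T}WW^{\mathsf T}\mathbf c=|c_1S_1+c_2S_2|^2.$$

By Lemma 4.5 and (4.10), $\Omega\to0$ for the polynomial $c_1q_1+c_2q_2$. Lemma A.1 therefore shows that $W$ is bounded and that, for each ξ,

$$WW^{\mathsf T}(x+\xi/D)-WW^{\mathsf T}(x)\to0.$$

Next, (4.11) gives

$$\tau(q_2S_1-q_1S_2)(x)=\int K(x,t)\,\mu(dt)=1+O(n^{-\beta}\log D).$$

For the second equality we used $\int K(x,t)\,P_n(dt)=1$, and applied (4.8) and (4.9) to $K(x,t)=\tau(q_2(x)q_1[x,t]-q_1(x)q_2[x,t])$. Hence $\tau\det W(x)=\pi f(x)+o(1)$. In particular, τ is bounded away from 0.

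Pass to a subsequence on which $f(x)\to f_0$, $\tau\to\tau_0$ and $WW^{\mathsf T}(x)\to\Sigma$. Then $\det\Sigma^{1/2}=\pi f_0/\tau_0>0$. By (4.4), Lemma 4.5 and the Arzelà–Ascoli theorem, we may also assume that

$$\pi f_0\Sigma^{-1/2}\mathbf q(x+\xi/D)\to\mathbf v(\xi)=(v_1(\xi),v_2(\xi))^{\mathsf T},$$

locally uniformly with all derivatives, where $|\mathbf v^{(k)}|\le C^{k+1}$ for every $k$. Thus $\mathbf v$ is entire of exponential type.

The matrix $\Sigma^{-1/2}W(x+\xi/D)$ is asymptotically orthogonal. So $v_1^2+v_2^2=1$ on $\mathbb R$, and hence on $\mathbb C$. The function $v_1+\mathrm iv_2$ therefore has exponential type, no zeros, and modulus 1 on $\mathbb R$. It must equal $e^{\mathrm i(b-a\xi)}$ for some real $a$ and $b$. Substitution in (4.11) gives

$$D^{-1}K(x,x+\xi/D)\to\frac{\sin a\xi}{\pi f_0\xi},$$

locally uniformly, including at $\xi=0$. The value at 0 shows that $a=\lim\pi f(x)K(x,x)/D$, which is positive by (2.3). This proves (2.7). □

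**PROOF OF THEOREM 2.3.** Let $\theta_D$ be as in (4.3). Suppose that $g\in\Lambda_m$ and $\|g\|_n\le L+\|\varepsilon\|_n$. By Lemma 4.3, we may apply (4.5) to $g-\theta_D$. Together with (4.3), this gives

$$\|(g-\theta)^{(k)}\|_{L_2(J)}\le CD^k\bigl(\|g-\theta\|_w+LD^{-s}+\|\varepsilon\|_n/n\bigr).\tag{4.12}$$

Taking $g=\hat\theta_m$ and using (2.2) proves (2.8).

Fix $J\Subset J'\Subset I$. For the bias, write

$$\theta-\Pi_m\theta=(\theta-\theta_D)+(\theta_D-\Pi_m\theta_D)-\Pi_m(\theta-\theta_D).$$

The first two terms and their derivatives are bounded by (4.3) and (4.7). The third term has empirical norm at most $CLD^{-s}$. By (2.6), applied on $J'$, it is at most $CLD^{-s}\log D$ there. Now (4.4) gives (2.9).

Put $g:=\Pi_m\varepsilon$. By (2.3), $g(x)$ is sub-Gaussian with scale $C\sigma(D/n)^{1/2}$ for $x\in J'$. The expected maximum of $|g|$ on a grid of mesh $n^{-2}$ is therefore at most $C\sigma(D\log n/n)^{1/2}$. By (4.5), the supremum over $J'$ exceeds this maximum by at most $Cn^{-2}D^{3/2}\|\varepsilon\|_n$. Another use of (4.4) gives (2.10).

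Finally, let $a_i:=K(x,x_i)/n$. Then $\sum a_i^2=K(x,x)/n\ge D/(Cn)$. By (2.4) and (2.5), $a_i^2\le CD^2/n^2$ if $x_i\in J'$, and $a_i^2\le C/n$ otherwise. Hence

$$\max_ia_i^2\Big/\sum_ia_i^2\le C(D/n+1/D)\to0,$$

and Lyapunov's theorem applies to $\sum a_i\varepsilon_i$. The standardized bias tends to 0 by (2.9).

As for $\hat\sigma$, we have

$$n-m=\sum_i(1-h_{ii})\ge nP_n(I)-CD\ge n/C.$$

Also $n\|\varepsilon-\Pi_m\varepsilon\|_n^2$ has mean $(n-m)\sigma^2$ and variance $O(n)$, while $\|\theta-\Pi_m\theta\|_n\to0$ by (2.1). Thus $\hat\sigma\to\sigma$ in probability, and (2.11) follows. □

**PROOF OF THEOREM 2.4.** The comparison of criterion and risk follows the usual pattern; see Li (1987). Put $\Delta_m:=\|\hat\theta_m-\theta\|_w^2$ and $R_m:=E\Delta_m$. Let $H$ be the hat matrix, $V:=\operatorname{diag}(w(x_i))$, and $b$ the vector of values of $\theta-\Pi_m\theta$. Then $nR_m=b^{\mathsf T}Vb+\sigma^2D_m$.

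Both $n(\Delta_m-R_m)$ and $n(\Gamma_m-\|\varepsilon\|_w^2-R_m)$ have the form

$$\varepsilon^{\mathsf T}A\varepsilon-\sigma^2\operatorname{tr}A+a^{\mathsf T}\varepsilon.$$

In the first case $A=HVH$ and $a=-2HVb$. In the second, $A=HVH-2VH$ and $a=2(1-H)Vb$. In both, $\|A\|\le3$, $\|A\|_F^2\le9D_m$ and $|a|^2\le4b^{\mathsf T}Vb$.

By the Hanson–Wright inequality [Rudelson and Vershynin (2013)] and the sub-Gaussian tail bound, with probability at least $1-4e^{-t}$ such a variable has modulus at most

$$C\bigl(\sigma^2\|A\|_Ft^{1/2}+\sigma^2\|A\|t+\sigma|a|t^{1/2}\bigr)\le nR_m/2+C\sigma^2t.$$

Take a union bound over $m$ and use $\Gamma_{\hat m}\le\Gamma_m$. With probability at least $1-8ne^{-t}$,

$$\Delta_{\hat m}+R_{\hat m}\le C\min_mR_m+C\sigma^2t/n.\tag{4.13}$$

To bound the minimum, use the first $m$ with $D_m\ge n^{1/(2s+1)}$. If there is none, use $m=N$, for which $b=0$. By (2.2), $\min_mR_m=O(n^{-2s/(2s+1)})$. Integrating the tail bound (4.13) proves (2.12).

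Now take $t=2\log n$. With probability tending to 1, $\Delta_{\hat m}=O(n^{-2s/(2s+1)})$ and $D_{\hat m}\le nR_{\hat m}/\sigma^2=O(n^{1/(2s+1)})$. Under Assumption 2 there is then an admissible $m\ge\hat m$ with $D_m$ of exact order $n^{1/(2s+1)}$. Apply (4.12) with this $m$ and $g=\hat\theta_{\hat m}$ to obtain (1.3). □

**REMARK 4.1.** (a) The proofs of (2.8) and Theorem 2.4 use Assumption 2 only through the lower bound $P_n(Q)\ge\delta/C$. So (1.3) holds for independent design points whenever their density is bounded below on $I$.

(b) If θ is analytic near $\mathcal B$ and bounded on it, as $\tanh x$ and $e^{-x^2}$ are, then Lemma 4.2 and (4.13) improve (2.12) to $O(n^{-1}\log n)$, again for every design.

(c) We have not treated endpoints of the support or several covariates. The factor $\log D$ in (2.9) is the one familiar from Fourier partial sums, and we do not claim the exact minimax rate in supremum norm.

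## Appendix

Here we prove the bound used in Lemma 4.5. Pairing an orthogonal polynomial with its Cauchy transform is familiar from Fokas, Its and Kitaev (1992). We use a quadratic expression in such transforms whose imaginary part nearly vanishes on the real line, so that only local information about the measure is needed.

Let $J\Subset J_1$. Let μ be a positive measure with finite moments. Suppose that on an open interval containing $J_1$ it has a positive density $f$ that is Hölder continuous of order α. Let $q$ be any real polynomial, and suppose that

$$\mu(\mathbb R)\le C_0,\qquad\int q^2w\,d\mu\le C_0.$$

For $\operatorname{Im}z>0$ put

$$S(z):=\int\frac{q(t)}{t-z}\,\mu(dt),\qquad G(z):=\int\frac{q(t)^2}{t-z}\,\mu(dt).$$

By the Plemelj formulas [Muskhelishvili (1953), Chapter 2], $S$ and $G$ extend continuously to $J_1$. There $\operatorname{Im}S=\pi fq$ and $\operatorname{Im}G=\pi fq^2$. Define

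$$e(x):=\int\frac{q(t)-q(x)}{t-x}\,q(t)\,\mu(dt),\qquad\Omega:=\sup_{x\in J_1}\int_{J_1}\frac{|e(t)-e(x)|}{|t-x|}\,dt.$$

Then $G=qS+e$. If $q$ is an orthogonal polynomial of μ, then $e=0$ and $\Omega=0$.

**LEMMA A.1.** *The following hold with constants depending only on $J$, $J_1$, $C_0$ and the restriction of $f$ to $J_1$.*

*(a) On $J$, $\pi^2f^2q^2\le|S|^2\le C(1+\Omega)$.*

*(b) For each $\epsilon>0$ there is an $\eta>0$ such that, if $\Omega\le1$,*

$$\bigl||S(x)|^2-|S(x')|^2\bigr|\le\epsilon+C\Omega\qquad\text{for }x,x'\in J,\ |x-x'|\le\eta.$$

**PROOF.** Fix $x$ and $0<r\le1$ with $[x-r,x+r]\subset J_1$. Put

$$H(z):=S(z)^2/f(x)-2\pi\mathrm iG(z),\qquad\psi(z):=\bigl(1-(z-x)^2/r^2\bigr)^2.$$

On $J_1$ write $u:=\operatorname{Re}S$. Then $S=u+\mathrm i\pi fq$ and $G=qu+e+\mathrm i\pi fq^2$. Direct calculation gives

$$\operatorname{Re}H(x)=\frac{|S(x)|^2}{f(x)},\qquad\operatorname{Im}H(t)=2\pi\left[\Bigl(\frac{f(t)}{f(x)}-1\Bigr)q(t)u(t)-e(t)\right].\tag{A.1}$$

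Apply Cauchy's theorem to $\psi(z)H(z)/(z-x)$ on the upper half-disc with center $x$ and radius $r$, indented at $x$. This gives

$$H(x)=\frac1\pi\int_0^\pi(\psi H)(x+re^{\mathrm i\vartheta})\,d\vartheta+\frac1{\pi\mathrm i}\,\mathrm{p.v.}\!\int_{x-r}^{x+r}\frac{\psi(t)H(t)}{t-x}\,dt.$$

Take real parts. Since ψ is even about $x$, we may replace $e(t)$ by $e(t)-e(x)$ in the principal value. By (A.1),

$$\begin{aligned}\frac{|S(x)|^2}{f(x)}={}&\frac1\pi\int_0^\pi\operatorname{Re}(\psi H)(x+re^{\mathrm i\vartheta})\,d\vartheta\\&+2\int_{x-r}^{x+r}\psi(t)\,\frac{(f(t)/f(x)-1)q(t)u(t)-e(t)+e(x)}{t-x}\,dt.\end{aligned}\tag{A.2}$$

On the arc, $\psi=(1-e^{2\mathrm i\vartheta})^2$, whose integral is the real number π. So the first term of (A.2) is unchanged if $G$ is replaced by $G_0:=G-\operatorname{Re}G(\mathrm i)$.

For $z$ on the arc, put $v=\operatorname{Im}z$. Then $|t-\mathrm i|\le C|t-z|/v$ for all real $t$, and hence

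$$|S(z)|\le\mu(\mathbb R)^{1/2}\Bigl(\int\frac{q^2\,d\mu}{|t-z|^2}\Bigr)^{1/2}\le\frac Cv,$$

$$|G_0(z)|\le\operatorname{Im}G(\mathrm i)+|z-\mathrm i|\int\frac{q^2\,d\mu}{|t-z||t-\mathrm i|}\le\frac Cv.\tag{A.3}$$

As $|\psi(z)|=4v^2/r^2$, the integrand on the arc is then bounded by $C/r^2$. On the diameter, $|qu|\le C|S|^2$. So the second term of (A.2) is at most

$$Cr^\alpha\sup_{|t-x|\le r}|S(t)|^2+2\Omega\tag{A.4}$$

in modulus. We conclude that

$$|S(x)|^2\le C_1\Bigl(r^{-2}+r^\alpha\sup_{|t-x|\le r}|S(t)|^2+\Omega\Bigr).$$

Let $d(t)$ be the distance from $t$ to the endpoints of $J_1$, and let $Z:=\max_{J_1}d^2|S|^2<\infty$. Take for $x$ an interior point at which this maximum is attained. Take $r=\rho d(x)$, where the constant $\rho\le1/2$ is so small that $r\le1$ and $4C_1r^\alpha\le1/2$. Since $d(t)\ge d(x)/2$ for $|t-x|\le r$,

$$Z\le C_1\rho^{-2}+Z/2+C\Omega.$$

Thus $Z\le C(1+\Omega)$, which proves (a).

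If $\Omega\le1$, the bound on $Z$ shows that $S$ is bounded near $J$. Then (A.4) is at most $Cr^\alpha+2\Omega$ for all $x\in J$ and small $r$. Fix $r$ so that $Cr^\alpha$ is small compared with ε.

The integrand of the first term in (A.2), with $G_0$ in place of $G$, is bounded by $C/r^2$. For ϑ away from 0 and π it has a uniform modulus of continuity in $x$, by (A.3), Cauchy's estimates and the continuity of $f$. The first term therefore has a uniform modulus of continuity on $J$. Multiplying (A.2) by $f(x)$ proves (b). □

## References

BELLONI, A., CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. *J. Econometrics* **186** 345–366.

BUN, M. and STEINKE, T. (2014). Weighted polynomial approximations: Limits for learning and pseudorandomness. arXiv:1412.2457.

CHEN, T., GREENBAUM, A., MUSCO, C. and MUSCO, C. (2022). Error bounds for Lanczos-based matrix function approximation. *SIAM J. Matrix Anal. Appl.* **43** 787–811.

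CHEN, X. and CHRISTENSEN, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* **188** 447–465.

COHEN, A., DAVENPORT, M. A. and LEVIATAN, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** 819–834.

COX, D. D. (1988). Approximation of least squares regression on nested subspaces. *Ann. Statist.* **16** 713–732.

EICHINGER, B., LUKIĆ, M. and SIMANEK, B. (2021). An approach to universality using Weyl m-functions. arXiv:2108.01629.

ERDŐS, P. and TURÁN, P. (1937). On interpolation I. *Ann. of Math.* **38** 142–155.

FOKAS, A. S., ITS, A. R. and KITAEV, A. V. (1992). The isomonodromy approach to matrix models in 2D quantum gravity. *Comm. Math. Phys.* **147** 395–430.

FREUD, G. (1971). *Orthogonal Polynomials*. Pergamon, Oxford.

HÖRMANDER, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin.

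HUANG, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* **31** 1600–1635.

KOLMOGOROV, A. N. (1949). On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Amer. Math. Soc. Transl.* no. 4.

LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

LUBINSKY, D. S. (2009). A new approach to universality limits involving orthogonal polynomials. *Ann. of Math.* **170** 915–939.

MUSKHELISHVILI, N. I. (1953). *Singular Integral Equations*. Noordhoff, Groningen.

NEWEY, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *J. Econometrics* **79** 147–168.

RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

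SIMON, B. (2009). Weak convergence of CD kernels and applications. *Duke Math. J.* **146** 305–330.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, R.I.

TANG, T. and ZHOU, T. (2014). On discrete least square projection in unbounded domain with random evaluations and its application to parametric uncertainty quantification. arXiv:1403.6579.
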